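# Approximation of Functions, Functionals and Operators by Radial Basis Function Networks Centered at Their Own Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen and Chen showed that radial basis function (RBF) networks approximate every continuous function on every compact set $K\subset\mathbf R^n$ unless the activation is an even polynomial. Their centers may lie anywhere. We ask what happens when the centers must belong to $K$, as they do when chosen among the inputs. (1) For activations that are Hölder continuous at the origin, we give a necessary and sufficient condition for density on all compact sets of a Hilbert space: the closed span of the dilates must contain a polyharmonic spline kernel together with all even monomials up to its degree. (2) For finite sums of powers and logarithms, the same condition is necessary and sufficient over all Euclidean spaces, and also for approximating functionals from frequency domain samples. (3) The Hölder hypothesis cannot be dropped.

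**Key words and phrases:** radial basis networks, data centers, conditionally positive definite functions, Müntz spaces, functionals, operators.

## 1 Introduction

An RBF network with activation $g$ computes a sum

$$\sum_{i=1}^N c_i\,g(\lambda_i\|x-y_i\|),\qquad c_i\in\mathbf R,\ \lambda_i>0. \tag{1}$$

Park and Sandberg [2] gave sufficient conditions for these sums to be dense. The exact condition for uniform approximation is due to Chen and Chen [1] for tempered $g$, and to Pinkus [3] without a growth restriction.

**Theorem A.** *Let $g$ be continuous. The sums (1) with $y_i\in\mathbf R^n$ are dense in $C(K)$ for every compact $K\subset\mathbf R^n$ if and only if $g$ is not an even polynomial.*

In [1] this is applied to functionals and operators on compact sets of signals, including compact sets in Hilbert space. The resulting centers need not be samples of any admissible signal. In practice, centers are commonly chosen among the inputs [4].

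Theorem A does not survive this restriction. Take four points in $\mathbf R^3$ with $\|x_1-x_2\|=\|x_3-x_4\|=2^{1/3}$ and the other four distances equal to $1$. For $g(r)=1+r^3$, every network $f$ centered at these points satisfies $f(x_1)+f(x_2)=f(x_3)+f(x_4)$. For singular matrices built from distances, see also [13], [14].

The positive results we know of for centers in $K$ rest on positive definiteness. Nonconstant positive definite radial kernels on a Hilbert space are universal on its compact subsets [6], [7]. For conditionally positive definite kernels, put

$$\varphi_s(r)=r^s\quad(s>0,\ s\ne2,4,\dots),\qquad \varphi_s(r)=r^s\log r\quad(s=2,4,\dots).$$

The following theorem goes back to Duchon [8] and Micchelli [9]. For general measures and Hilbert spaces see Mattner [10], Lyons [11] and Guella [12].

**Theorem B.** *If a nonzero compactly supported signed measure $\mu$ annihilates the polynomials of degree at most $s/2$, then $\iint\varphi_s(\|x-y\|)\,d\mu(x)\,d\mu(y)\ne0$.*

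These results give sufficient conditions only, and they leave two questions. (1) What replaces "not an even polynomial" when the centers lie in $K$? (2) When can functionals and operators be approximated by networks whose centers are samples of actual inputs?

Our main result says that the mechanism of Theorem B is the only one available. If it is absent from the span of the dilates of $g$, there is a single compact set and a single measure on it which defeat all centers and all widths at once. The set is a finite union of closed curves in Hilbert space. For finite sums of powers and logarithms it can be taken finite. Sufficiency is the classical argument behind Theorem B; the contribution of this paper is necessity.

Section 2 fixes notation. Section 3 proves the characterization, and Section 4 treats functionals and operators. Section 5 records what remains open.

## 2 Notations and Definitions

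$H$: a real separable Hilbert space of infinite dimension. Each $\mathbf R^n$ is regarded as a subspace of $H$.

$C(\mathbf R^+)$: the real continuous functions on $[0,\infty)$, with uniform convergence on compact sets. Its dual consists of the compactly supported signed measures.

$V(g)$: the closed span of $\{g(\lambda\,\cdot):\lambda>0\}$ in $C(\mathbf R^+)$. It contains $1$ if and only if $g(0)\ne0$.

$\mathcal N(g,K)$: the restrictions to $K$ of the sums (1) with all $y_i\in K$. A center may be used with several widths.

$\mathbf Z_2=\{0,1\}$ and $\mathbf T=\mathbf R/2\pi\mathbf Z$, represented by $[-\pi,\pi]$. Compact groups carry their Haar probability measure.

**Definition 1.** A function $g\in C(\mathbf R^+)$ satisfies *condition (P)* if there is $s>0$ such that $V(g)$ contains $\varphi_s$ and all $r^{2j}$ with $j$ an integer, $0\le 2j\le s$.

**Definition 2.** The function $g$ is *Hölder at the origin* if $g(r)-g(0)=O(r^{2\alpha})$ as $r\to0$ for some $\alpha>0$. It is a *power sum* if it is real and equals a constant plus a finite linear combination of functions $r^z(\log r)^j$, with $\operatorname{Re}z>0$ and $j=0,1,\dots$.

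A power sum is Hölder at the origin, and its space $V(g)$ is a finite-dimensional space of power sums.

**Definition 3.** A pair $M_0,M_1\in C^2(\mathbf R)$ vanishing outside $[0,4]$ is *admissible* if, for some $v_0\in(0,1)$,

$$M_0'>0,\quad M_0''>0,\quad M_1=0\qquad\text{on }(0,v_0], \tag{2}$$

$$\int_0^v(M_0\pm M_1)>0\qquad\text{for }v_0\le v\le4\text{ and both signs}. \tag{3}$$

## 3 Characterization of Activations for Networks Centered in the Input Set

We prove three theorems.

**Theorem 1.** *Suppose that $g\in C(\mathbf R^+)$ is Hölder at the origin. Then $\mathcal N(g,K)$ is dense in $C(K)$ for every compact $K\subset H$ if and only if $g$ satisfies (P). Sufficiency holds without the Hölder hypothesis.*

**Theorem 2.** *For a power sum $g$, the following are equivalent:*

1. *$g$ satisfies (P);*
2. *$\mathcal N(g,K)$ is dense in $C(K)$ for every $n$ and every compact $K\subset\mathbf R^n$;*
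3. *$\mathcal N(g,K)=C(K)$ for every $n$ and every finite $K\subset\mathbf R^n$.*

**Theorem 3.** *There is $g\in C(\mathbf R^+)$ which does not satisfy (P), although $\mathcal N(g,K)$ is dense in $C(K)$ for every compact $K\subset H$.*

**Remark 1.** For networks with an additional constant term, apply these theorems to $g-g(0)+1$.

We need four lemmas. The first is classical (compare [9]–[12]) and gives sufficiency.

**Lemma 1.** *Let $\mu\ne0$ be a signed measure on a compact set $K\subset H$. Then*

$$E(t)=\iint e^{-t\|x-y\|^2}\,d\mu(x)\,d\mu(y)>0\qquad(t>0).$$

*If $\iint\|x-y\|^{2j}\,d\mu\,d\mu=0$ for $j=0,\dots,l$, then*

$$\iint\|x-y\|^{2z}\,d\mu\,d\mu=\frac1{\Gamma(-z)}\int_0^\infty E(t)\,t^{-z-1}\,dt,\qquad0<\operatorname{Re}z<l+1. \tag{4}$$

**Proof.** We have

$$E(t)=\sum_{j\ge0}\frac{(2t)^j}{j!}\Big\|\int x^{\otimes j}e^{-t\|x\|^2}d\mu(x)\Big\|^2.$$

By the Stone–Weierstrass theorem, the terms cannot all vanish. For $0<\operatorname{Re}z<1$, formula (4) follows from $\int_0^\infty(e^{-tu}-1)t^{-z-1}dt=\Gamma(-z)u^z$. Since $E$ is bounded and is $O(t^{l+1})$ at $0$, both sides are holomorphic in the larger strip. $\square$

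For necessity we use the variable $u=r^2$. Suppose that $g$ is Hölder at the origin, that $g(0)\neq0$, and that (P) fails. Put

$$F_0(u)=g(\sqrt u)-g(0)=O(u^\alpha),\qquad U=\{F:\ F(r^2)\in V(g)\}.$$

Then $U$ is the closed span of $1$ and the dilates of $F_0$. It is not all of $C(\mathbf R^+)$, so there is a least integer $k\ge1$ with $u^k\notin U$. The failure of (P) gives

$$u^x\notin U\ \text{ for }x\in(0,k]\setminus\{1,\dots,k-1\},\qquad u^j\log u\notin U\ \text{ for }1\le j\le k-1. \tag{5}$$

Lemma 2 finds a measure which annihilates $U$ and has a positive $(k+1)$-fold integral. Lemmas 3 and 4 allow us to realize this measure as the signed distribution of squared distances seen from each point of a compact set.

**Lemma 2.** *In this situation, for every integer $q\ge k+1$ there are $m\in C^q(\mathbf R)$ supported in $[0,1]$ and $v_0\in(0,1)$ such that*

*(a) $\int F\,m^{(k)}=0$ for all $F\in U$;*

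*(b) $\int_0^vm>0$ for all $v>0$;*

*(c) $m^{(j)}>0$ on $(0,v_0]$ for $0\le j\le k+1$.*

**Proof.** *Step 1: locating the poles.* We use the Carleman transform from the theory of mean periodic functions [15]. For $R>0$, let

$$\Phi_R(z)=\int_0^1F_0(Ru)\,u^{-z-1}du,\qquad\operatorname{Re}z<\alpha.$$

Let $\nu$ be a measure on $[0,1]$ annihilating $U$, and put $N_\nu(z)=\int_{(0,1]}a^z\,d\nu(a)$. Multiply the identity $\int F_0(Rta)\,d\nu(a)=0$ by $t^{-z-1}$ and integrate over $0<t<1$. For $0<\operatorname{Re}z<\alpha$ this gives

$$N_\nu(z)\Phi_R(z)=\int_{(0,1]}\int_a^1F_0(Ru)\Big(\frac au\Big)^z\frac{du}u\,d\nu(a). \tag{6}$$

The right side is holomorphic for $\operatorname{Re}z>0$ and is bounded by a constant times $1/\operatorname{Re}z$.

Every annihilator of $U$ can be dilated to one supported in $[0,1]$. Since $u^k\notin U$, there is such an annihilator $\nu_0$ with $N_{\nu_0}\not\equiv0$. So $\Phi_R$ extends meromorphically to the plane, and (6) holds on $\operatorname{Re}z>0$ for every $\nu$.

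If $\Phi_R$ has a pole at $x>0$, every $N_\nu$ vanishes at $x$, and $u^x\in U$ by the Hahn–Banach theorem. A multiple pole likewise gives $u^x\log u\in U$. By (5),

$$\text{the poles of }\Phi_R\text{ in }(0,k]\text{ are simple and lie in }\{1,\dots,k-1\}. \tag{7}$$

*Step 2: an annihilator without superfluous real zeros.* Let $\Pi=\{\operatorname{Re}z>\alpha/2\}$. The function $N_{\nu_0}$ is bounded on $\Pi$ and holomorphic across its boundary line. Its canonical factorization on $\Pi$ is therefore

$$N_{\nu_0}=B_1\,e^{-\tau z}\,O,$$

with $B_1$ a Blaschke product, $\tau\ge0$ and $O$ outer [16, Ch. II, §§5–6].

Put $b=q+2$. The zeros $z_n$ of $B_1$ satisfy $\sum\operatorname{Re}z_n/(1+|z_n|^2)<\infty$, because $N_{\nu_0}$ is bounded on $\operatorname{Re}z>0$. As $\operatorname{Re}z_n>\alpha/2$, they also satisfy the Blaschke condition for the half-plane $\operatorname{Re}z>-b-1$. Let $B$ be their Blaschke product in that half-plane, normalized to be real on the real axis.

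The quotient $B/B_1$ is bounded on $\Pi$. By (6), $e^{-\tau z}B\Phi_R$ is thus a bounded holomorphic function on $\Pi$ divided by $O$. It is bounded on $\partial\Pi$, since $\Phi_R$ is. Smirnov's theorem says that a quotient of a bounded function by an outer function is bounded if its boundary values are [16, Ch. II, §5]. Hence

$$e^{-\tau z}B\,\Phi_R\ \text{ is bounded and holomorphic on }\Pi. \tag{8}$$

Let $p$ be the monic polynomial whose roots are the zeros of $B$ in $(0,k]$, with multiplicity. Set

$$Q(z)=\pm\frac{e^{-\tau z}B(z)}{p(z)\,(z+b+2)^{q+2}},$$

with the sign chosen so that $Q>0$ on $(-b-1,k]$. On $\operatorname{Re}z>-b-1$, the function $Q$ is holomorphic and $O((1+|z|)^{-q-2})$. For $u>0$ define

$$m_0(u)=\frac1{2\pi i}\int_{\operatorname{Re}z=x}Q(z)\,u^{k-z-1}dz.$$

This is real and independent of $x>-b-1$. Letting $x\to\infty$ shows that $m_0=0$ on $[1,\infty)$. Taking $x=k-b-1$ and using Mellin inversion gives

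$$m_0^{(j)}(u)=O(u^{b-j})\quad(0\le j\le q),\qquad\int_0^1m_0(u)\,u^{-y}du=Q(k-y)>0\quad(0\le y\le b). \tag{9}$$

Extended by zero, $m_0$ belongs to $C^q(\mathbf R)$. By Fubini's theorem,

$$\int_0^1F_0(Ru)\,m_0^{(k)}(u)\,du=\frac{(-1)^k}{2\pi i}\int_{\operatorname{Re}z=\alpha/2}z(z-1)\cdots(z-k+1)\,Q(z)\,\Phi_R(z)\,dz.$$

By (7) and (8), the integrand is holomorphic on $\overline\Pi$ and is $O(|z|^{-2})$ there. So the integral is zero. Also $\int m_0^{(k)}=0$. Thus $m_0^{(k)}$ annihilates $U$.

*Step 3: making the integral positive.* For $\eta>0$, define $\omega(t)=0$ for $t\le0$ and $\omega'(t)=\min(\eta t,b)$ for $t\ge0$. Put $P(a)=\exp(-\omega(\log\frac1a))$. Then $P=1$ on $[1,\infty)$, $P(a)=c\,a^b$ near $0$ with $c>0$, and $0\le P'(a)\le Ca^{b-1}$. Let

$$m(v)=\int_0^1m_0(v/a)\,P'(a)\,\frac{da}a.$$

Since $b=q+2$, this function is $C^q$. It is supported in $[0,1]$, and it satisfies (a) because $U$ is dilation invariant.

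Next, $\int_0^vm=\int_0^1m_0(u)P(v/u)\,du$. Write $t=\log\frac1v$ and $\sigma=\log\frac1u$. The function $\omega'$ is nondecreasing and $\eta$-Lipschitz, so

$$0\le\omega'(t)\sigma-[\omega(t)-\omega(t-\sigma)]\le\eta\sigma^2/2.$$

It follows that $|P(v/u)/P(v)-u^{-\omega'(t)}|\le\frac12\eta\,u^{-b}\log^2u$. By (9),

$$\frac1{P(v)}\int_0^vm\ \ge\ \min_{[k-b,k]}Q-\frac\eta2\int_0^1|m_0(u)|\,u^{-b}\log^2u\,du.$$

Fixing $\eta$ small gives (b).

Finally, let $0\le j\le k+1$. As $v\downarrow0$, dominated convergence and integration by parts give

$$v^{j+1-b}m^{(j)}(v)=\int_0^1m_0^{(j)}(u)\,u^{j-1}v^{1-b}P'(v/u)\,du\ \longrightarrow\ c\,b(b-1)\cdots(b-j)\,Q(k-b)>0.$$

This proves (c). $\square$

From now on $l=k-1$, $\kappa=\sqrt2-1$, and

$$\beta_h=h^{-1}\mathbf 1_{[0,h]},\qquad\gamma_h=h^{-1}\mathbf 1_{[h(1-\kappa)/2,\ h(1+\kappa)/2]}.$$

There are compactly supported real distributions $X,Y$ on $\mathbf R$ with

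$$X*\beta_1^{*l}+Y*\gamma_1^{*l}=\delta_0. \tag{10}$$

This is a case of a theorem of Hörmander [17]; a direct proof is in the Appendix. Let $d$ bound the orders of $X$ and $Y$, and apply Lemma 2 with $q=l+d+2$.

**Lemma 3.** *For all sufficiently small $h>0$ there is an admissible pair with*

$$M_0*\beta_h^{*l}+M_1*\gamma_h^{*l}=m. \tag{11}$$

**Proof.** If $l=0$, take $M_0=m$ and $M_1=0$. Let $l\ge1$ and $h\le1$. Denote by $\mathcal C^j$ the space of $C^j$ functions on $(-\infty,4]$ that vanish on $(-\infty,0]$. Define

$$S_hf=h\sum_{n\ge0}f'(\cdot-nh).$$

Then $(S_hf)*\beta_h=f$. The operators $S_h:\mathcal C^{j+1}\to\mathcal C^j$ are uniformly bounded. They are Riemann sums, so $S_hf\to f$ in $\mathcal C^j$ as $h\to0$.

Consequently $M=S_h^lm$ satisfies $M*\beta_h^{*l}=m$, and $M\to m$ in $\mathcal C^{d+2}$. The function $M$ is a positive combination of $m^{(l)}$ and its right translates. By (c), $M'>0$ and $M''>0$ on $(0,v_0]$.

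Fix a smooth $\zeta$ equal to $1$ on $(-\infty,2]$ and to $0$ on $[3,\infty)$. The error

$$e=m-(\zeta M)*\beta_h^{*l}$$

is supported in $[2,3+lh]$. It tends to $0$ in $C^{d+2}$, because $m$ vanishes on $[1,\infty)$.

Define $X_h$ by $\langle X_h,f\rangle=\langle X,f(h\,\cdot)\rangle$, and $Y_h$ similarly. Put

$$M_0=\zeta M+X_h*e,\qquad M_1=Y_h*e.$$

Dilating (10) gives (11). For small $h$, the functions $X_h*e$ and $Y_h*e$ are supported in $[1,4]$, and their $C^2$ norms are at most $C\|e\|_{C^{d+2}}$. So (2) holds. Moreover $M_0\to m$ and $M_1\to0$ uniformly, so (3) follows from (b). $\square$

**Lemma 4.** *Let $(M_0,M_1)$ be admissible. There are $\varepsilon>0$ and a continuous even function $\psi$ on $\mathbf Z_2\times\mathbf Z_2\times\mathbf T$ such that*

*(i) $\psi$ vanishes at the identity and is positive elsewhere;*

*(ii) the Fourier coefficient of $\psi$ at every nontrivial character is nonpositive;*

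*(iii) for $i=0,1$ and all $F\in C(\mathbf R^+)$,*

$$\int_0^\pi\big[F(\psi(i,0,\theta))-F(\psi(i,1,\theta))\big]\,d\theta=\varepsilon\int F\,M_i'.$$

*Moreover, suppose $M_0$ is replaced by $M_0+\sum_{n=1}^L\xi_nw_n$, with fixed $w_n\in C_c^\infty(2,3)$ and small $\xi\in\mathbf R^L$. Then $\varepsilon$ can be kept fixed, and $\psi$ depends continuously on $\xi$ in the uniform norm.*

**Proof.** For a large number $A$, let

$$D(v)=\big(e^{A(v-v_0)}-1\big)_+,\qquad\varepsilon=\pi/D(4),$$

$$W_0=\varepsilon(D+M_0),\qquad W_1=\varepsilon(D+M_1),\qquad W_*=\varepsilon D.$$

We take $A$ so large that, for $i=0,1$ and $0\le\tau\le1$,

$$D'+\tau M_i'\ \text{ is increasing and at least }D'/2\ge A/2\text{ on }(v_0,4]. \tag{12}$$

Then $W_0$ is an increasing homeomorphism of $[0,4]$ onto $[0,\pi]$. Likewise $W_1$ and $W_*$ are increasing homeomorphisms of $[v_0,4]$ onto $[0,\pi]$. Let $\psi_0,\psi_1,\psi_*$ be their inverses, and define

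$$\psi(i,0,\theta)=\psi_i(|\theta|),\qquad\psi(i,1,\theta)=\psi_*(|\theta|).$$

Property (i) is clear, and (iii) is a change of variables. It remains to choose $A$ so that (ii) holds.

For $a\in\{0,1,*\}$ and $n\ge1$, integration by parts gives

$$\int_0^\pi\psi_a\,d\theta=4\pi-\int_0^4W_a\,dv,\qquad\int_0^\pi\psi_a\cos n\theta\,d\theta=-\frac{I_a}n,\quad\text{where } I_a=\int_0^4\sin(nW_a)\,dv.$$

The nontrivial characters that do not depend on $\theta$ therefore have coefficients $-\frac\varepsilon{4\pi}\int_0^4(M_0\pm M_1)$. These are negative by (3).

Put $J_i=I_i-I_*$. The coefficients at frequency $\pm n$ are $-1/(4\pi n)$ times

$$J_0-J_1,\qquad J_0+J_1,\qquad\text{or}\qquad J_0+J_1+4I_*.$$

We use the identity behind Pólya's criterion. If $\rho$ is positive, decreasing, integrable and $C^1$ on $(0,w_0]$, then

$$t\int_0^{w_0}\rho(w)\sin tw\,dw=(1-\cos tw_0)\rho(w_0)+\int_0^{w_0}(1-\cos tw)\,|\rho'(w)|\,dw. \tag{13}$$

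With $\rho(\theta)=\psi_*'(\theta)=1/(A(\varepsilon+\theta))$, this shows $I_*\ge0$. So it suffices to prove $J_0\pm J_1>0$. Writing $t=n\varepsilon$, we have

$$J_0\pm J_1=\int_0^{v_0}\sin(tM_0)\,dv+T_0\pm T_1,\qquad T_i=\int_{v_0}^4\big[\sin t(D+M_i)-\sin tD\big]\,dv.$$

We show that this is positive for every real $t>0$. The tool is van der Corput's lemma [18, Ch. VIII, §1.2]: if $\Theta'$ is monotone and at least $\lambda>0$ on an interval, then $|\int we^{i\Theta}|\le C\lambda^{-1}(\sup|w|+\int|w'|)$ over that interval. The implied constants below depend only on the $C^2$ norms of $M_0$ and $M_1$.

*Small $t$.* Write

$$T_i=t\int_0^1\!\!\int_{v_0}^4M_i\cos\big(t(D+\tau M_i)\big)\,dv\,d\tau,$$

and let $v_t\in[v_0,4]$ be the largest point with $tD(v_t)\le1$. On $[v_0,v_t]$ the cosine differs from $1$ by at most $tD+t^2M_i^2$, and $\int_{v_0}^{v_t}tD\le1/A$. If $v_t<4$, then on $[v_t,4]$ the phase has increasing derivative at least $tAD/2\ge A/2$, by (12). That part of the inner integral is $O(1/A)$. Therefore

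$$\frac{J_0\pm J_1}t=\int_0^{v_t}(M_0\pm M_1)+O(A^{-1}+t^2).$$

By (3), there is $t_0>0$ such that this is positive for all $t\le t_0$ and all large $A$.

*Large $t$.* Apply (13) with $w_0=M_0(v_0)$ and $\rho$ the derivative of the inverse of $M_0|_{[0,v_0]}$. By (2), $\rho'<0$. We obtain

$$t\int_0^{v_0}\sin(tM_0)\,dv\ \ge\ \int_{w_0/2}^{w_0}(1-\cos tw)\,|\rho'(w)|\,dw.$$

The right side is continuous and positive for $t>0$, and has a positive limit as $t\to\infty$. So it is at least some $c>0$ for $t\ge t_0$, with $c$ independent of $A$. By (12) and van der Corput's lemma, $tT_i=O(1/A)$. Hence $J_0\pm J_1>0$ for all $t\ge t_0$ once $A$ is large. This proves (ii).

The perturbation in the last assertion does not change $M_0$ on $[0,v_0]$. All the estimates are therefore uniform for small $\xi$, and one value of $A$ serves for all such $\xi$. The homeomorphism $W_0$ depends continuously on $\xi$, and hence so does its inverse. $\square$

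**Proof of Theorem 1.** *Sufficiency.* Suppose that (P) holds and that $\mu\ne0$ annihilates $\mathcal N(g,K)$. Since the centers range over $K$, we may integrate over the center against $\mu$. This gives

$$\iint f(\|x-y\|)\,d\mu\,d\mu=0\qquad\text{for all }f\in V(g). \tag{14}$$

So (4) holds for $0<\operatorname{Re}z<\lfloor s/2\rfloor+1$, and the integral on its right side is positive at $z=s/2$. If $s$ is not an even integer, then $1/\Gamma(-s/2)\ne0$. If it is, then $1/\Gamma(-z)$ has a simple zero at $s/2$, and we differentiate (4) there. In both cases $\iint\varphi_s(\|x-y\|)\,d\mu\,d\mu\ne0$, contrary to (14). Density follows from the Hahn–Banach theorem.

*Necessity.* Suppose that (P) fails. If $g(0)=0$, take $K$ to be one point. Otherwise take $m$, $h$, $(M_0,M_1)$ and $\psi$ from Lemmas 2–4. On the group

$$\mathbf G=\mathbf Z_2\times\mathbf Z_2\times\mathbf T\times\mathbf Z_2^{\,l}$$

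define

$$\Psi(i,j,\theta,e)=\psi(i,j,\theta)+\frac h2\sum_{n=1}^l\big(1-\kappa^i(-1)^{e_n}\big),\qquad\chi_0=(-1)^{j+e_1+\dots+e_l}.$$

The function $\Psi$ is continuous and even. It vanishes at the identity and is positive elsewhere. Since $\kappa^i=\frac{1+\kappa}2+\frac{1-\kappa}2(-1)^i$, its coefficients at nontrivial characters $\chi$ have the form $-a_\chi$ with $a_\chi\ge0$.

A continuous function with nonnegative Fourier coefficients has an absolutely convergent Fourier series. Applied to a constant minus $\Psi$, this gives

$$\Psi=\sum_{\chi\ne1}a_\chi(1-\operatorname{Re}\chi),\qquad\sum a_\chi<\infty.$$

Following Schoenberg [5], put $\iota(x)=\big(\sqrt{a_\chi/2}\;\chi(x)\big)_\chi$. This is a continuous map into complex $\ell^2$, which we identify with $H$ as a real Hilbert space. It satisfies

$$\|\iota(x)-\iota(y)\|^2=\Psi(x-y),$$

so it is injective. Let $K=\iota(\mathbf G)$, and let $\mu\ne0$ be the image of $\chi_0(x)\,dx$ under $\iota$.

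We compute the image of $\chi_0\,dx$ under $\Psi$. For fixed $i$, the variables $(j,\theta)$ contribute a positive multiple of $M_i'$, by (iii). Each variable $e_n$ convolves this with

$$\delta_0-\delta_h=h\beta_h'\quad(i=0),\qquad\delta_{h(1-\kappa)/2}-\delta_{h(1+\kappa)/2}=h\gamma_h'\quad(i=1).$$

With $c_0=\varepsilon h^l/(2^{l+2}\pi)$, it follows that

$$\int_{\mathbf G}F(\Psi)\,\chi_0\,dx=c_0\int F\,\big(M_0*\beta_h^{*l}+M_1*\gamma_h^{*l}\big)^{(k)}. \tag{15}$$

By (11) and Lemma 2(a), this is zero for all $F\in U$. Take $F(u)=g(\lambda\sqrt u)$. For every $y\in\mathbf G$, translation invariance gives

$$\int_Kg(\lambda\|\cdot-\iota(y)\|)\,d\mu=\chi_0(y)\int_{\mathbf G}F(\Psi)\,\chi_0\,dx=0. \tag{16}$$

Thus $\mu$ annihilates $\mathcal N(g,K)$, which is therefore not dense. $\square$

**Proof of Theorem 2.** Theorem 1 gives $1\Rightarrow2$, and $2\Rightarrow3$ is clear. Suppose that (P) fails. We may again assume $g(0)\ne0$, and we make the preceding construction finite.

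Let $1,u,\dots,u^l,F_1,\dots,F_L$ be a basis of $U$. The $F_n$ are analytic on $(0,\infty)$, so the $F_n^{(k)}$ are linearly independent on $[2,3]$. Put

$$G_n(v)=h^{-l}\sum_{i=0}^l(-1)^i\binom li F_n(v+ih).$$

As $h\to0$, $G_n'\to(-1)^lF_n^{(k)}$ uniformly on $[2,3]$. Fix $h$ so small that Lemma 3 applies and the $G_n'$ are independent there. Choose $w_p\in C_c^\infty(2,3)$ with $\int G_nw_p'=\delta_{np}$.

Replace $M_0$ by $M_0+\sum\xi_pw_p$, with $\xi$ in a small closed ball about $0$. Let $\Psi_\xi$ and $\iota_\xi$ be the resulting function and embedding. By (15),

$$\int_{\mathbf G}F_n(\Psi_\xi)\,\chi_0\,dx=c_0\,\xi_n,\qquad n=1,\dots,L.$$

Let $\mathbf G_N$ be the subgroup obtained by replacing $\mathbf T$ with its subgroup of order $N$. The averages of $F_n(\Psi_\xi)\chi_0$ over $\mathbf G_N$ are continuous in $\xi$. They converge to $c_0\xi_n$ uniformly on the ball as $N\to\infty$. By Brouwer's theorem, for large $N$ they all vanish at some $\xi$. (If $L=0$, this step is unnecessary.)

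If $F$ is a polynomial of degree at most $l$, the signed sum of $F(\Psi_\xi)$ over $e$ is an $l$-th difference of $F$. It depends only on $i$, so the signed sum over $j$ is zero. Hence the average of $F(\Psi_\xi)\chi_0$ over $\mathbf G_N$ vanishes for all $F\in U$.

The computation (16) now applies to the finite set $K=\iota_\xi(\mathbf G_N)$. This set lies in a Euclidean space, so statement 3 fails. $\square$

**Proof of Theorem 3.** Let $a_n=2^{-n}$, $z_n=a_n+ia_n^3$, and

$$g(r)=1+\sum_{n\ge1}2^{-n}\operatorname{Re}r^{2z_n}.$$

The series converges uniformly on bounded sets.

Suppose that $\mu\ne0$ annihilates $\mathcal N(g,K)$, and put $N(z)=\iint\|x-y\|^{2z}d\mu\,d\mu$. By (14), $\mu(K)=0$ and $\sum2^{-n}\operatorname{Re}\big(N(z_n)e^{tz_n}\big)=0$ for all real $t$. Taking the Laplace transform gives

$$\sum_n2^{-n}\Big(\frac{N(z_n)}{z-z_n}+\frac{N(\bar z_n)}{z-\bar z_n}\Big)=0$$

for $\operatorname{Re}z>1/2$. By analytic continuation and comparison of residues, $N(z_n)=0$ for all $n$.

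By (4), the function $\Lambda(z)=\int_0^\infty E(t)t^{-z-1}dt$ vanishes at every $z_n$. Since $E(t)\le C\min(t,1)$, we have $|\Lambda'(z)|\le C(\operatorname{Re}z)^{-2}$ for $0<\operatorname{Re}z\le1/2$. Hence $\Lambda(a_n)=O(a_n)$. But $\Lambda(a_n)\ge\int_1^2E(t)t^{-2}dt>0$, a contradiction. So $\mathcal N(g,K)$ is dense.

To see that (P) fails, let $B$ be the Blaschke product of the right half-plane with zeros $z_n,\bar z_n$, normalized to be real on the real axis. Put $Q(z)=z^2B(z)/(1+z)^4$. For $y\ne0$,

$$|B'(iy)|\le\sum_n2a_n\big(|iy-z_n|^{-2}+|iy-\bar z_n|^{-2}\big)\le Cy^{-2}.$$

So $Q$ is in the Hardy space $H^2$, and $Q(iy)$ has a square-integrable derivative. By the Paley–Wiener and Plancherel theorems, $Q(z)=\int_0^\infty e^{-zt}w(t)\,dt$ with $(1+t)w\in L^2$. In particular $w\in L^1$.

The continuous functional $f\mapsto\int_0^\infty f(e^{-t/2})w(t)\,dt$ annihilates $1$ and all $r^{2z_n},r^{2\bar z_n}$, and therefore $V(g)$. Its value on $r^s$ is $Q(s/2)\ne0$ for every $s>0$. So $V(g)$ contains no $r^s$ with $s>0$. By dilation invariance it contains no $r^s\log r$ either. $\square$

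The following examples show how to check (P).

**Example 1 (bounded activations).** Let $g$ be bounded, nonconstant and Hölder at the origin, with $g(0)\ne0$. The transform $\int_0^\infty F_0(u)u^{-z-1}du$ converges for $0<\operatorname{Re}z<\alpha$ and is not identically zero. Its product with $N_\nu$ vanishes for every annihilator $\nu$ of $U$. So $\nu$ is concentrated at $0$, and then $\nu=0$. Thus $V(g)=C(\mathbf R^+)$ and (P) holds.

**Example 2 (analytic activations).** Let $g$ be real analytic on $[0,\infty)$, including at $0$, and let $J=\{j:g^{(j)}(0)\ne0\}$. Then (P) holds exactly when $0\in J$ and at least one of the following is true:

- $\sum_{j\in J,\,j>0}1/j=\infty$;
- $J$ contains an odd number together with all smaller even numbers.

Indeed, $\int g(\lambda r)\,d\nu(r)$ is analytic in $\lambda\ge0$, so $V(g)$ is the closed span of $\{r^j:j\in J\}$. If $0\in J$ and the series diverges, this is everything by Müntz's theorem. If the series converges, the proof of [19, Theorem 15.26] gives an annihilator whose transform $\int r^zd\nu$ has, on $(0,\infty)$, only simple zeros, located at the points of $J$. Then $\varphi_s\in V(g)$ only for odd $s\in J$.

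**Example 3.** The activations $1+r^2+r^3$ and $1+r^2\log r$ satisfy (P). The activations $1+r^2+r^5$ and $1+r\cos(\log r)$ do not, so each fails on some finite set. Theorem A accepts all four.

**Example 4.** By Example 2, the entire function $g(r)=1+\sum_{j\ge1}r^{2^j}/(2^j)!$ fails on some compact subset of $H$. Nevertheless, its networks interpolate arbitrary data on every finite set. To see this, note that a finitely supported measure on $[0,\infty)$ annihilating $1$ and arbitrarily high powers is zero. If $\mu$ annihilates $\mathcal N(g,K)$ with $K$ finite, apply this to the image of $\mu$ under $x\mapsto\|x-y\|$. It gives $\mu(\{y\})=0$ for each $y\in K$.

## 4 Approximation of Functionals and Operators with Sampled Inputs as Centers

Let $K_1$ be a compact metric space of input signals. Let $a_1,a_2,\dots$ be continuous real functions that separate its points, and write $u^m=(a_1(u),\dots,a_m(u))$ for the first $m$ samples of a signal $u$.

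Both settings of [1] are of this kind. In the *time domain*, $a_j(u)=u(x_j)$ for a dense sequence of points $x_j$. In the *frequency domain*, the $a_j(u)$ are the coefficients of $u$ in a Schauder basis.

**Theorem 4.** *Suppose that $g$ satisfies (P), that $K_2\subset\mathbf R^n$ is compact, and that $G:K_1\to C(K_2)$ is continuous. For every $\epsilon>0$ there are an integer $m$, signals $u_i\in K_1$, points $y_j\in K_2$, widths $\mu_i,\lambda_j>0$ and constants $c_{ij}$ such that*

$$\Big|G(u)(y)-\sum_{i=1}^M\sum_{j=1}^Nc_{ij}\,g(\mu_i\|u^m-u_i^m\|)\,g(\lambda_j\|y-y_j\|)\Big|<\epsilon$$

*for all $u\in K_1$ and $y\in K_2$. In particular, every continuous functional on $K_1$ is a uniform limit of sums*

$$\sum_ic_i\,g(\mu_i\|u^m-u_i^m\|),\qquad u_i\in K_1. \tag{17}$$

**Proof.** Finite sums of products $f(u^m)w(y)$, with $f,w$ continuous and $m$ arbitrary, form a unital algebra separating the points of $K_1\times K_2$. By the Stone–Weierstrass theorem, one such sum is within $\epsilon/2$ of $G(u)(y)$. We may use the same $m$ in all its terms. Now approximate the finitely many factors by Theorem 1, applied to the compact sets $\{u^m:u\in K_1\}$ and $K_2$. For functionals, take $K_2$ to be a point. $\square$

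The freedom to choose $m$ does not remove the need for (P).

**Theorem 5.** *Let $g$ be a power sum, and let the samples be the coefficients in a fixed orthonormal basis of $H$, such as a Fourier or wavelet basis. Every continuous functional on every compact $K_1\subset H$ is a uniform limit of sums (17) if and only if $g$ satisfies (P).*

**Proof.** Sufficiency is Theorem 4. Suppose that (P) fails. If $g(0)=0$, take $K_1$ to be one point. Otherwise Theorem 2 gives a finite $K_1\subset\mathbf R^n$ with $\mathcal N(g,K_1)\ne C(K_1)$, and this set has at least two points.

Place $K_1$ isometrically in the span of the first $n$ basis vectors, so that two of its points differ only in the $n$-th coordinate. For $m\ge n$, the sums (17) belong to $\mathcal N(g,K_1)$. For $m<n$, they take equal values at those two points. So all the sums lie in the union of two proper subspaces of the finite-dimensional space $C(K_1)$. That union is closed and is not the whole space. $\square$

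## 5 Conclusion

When the centers of an RBF network must be inputs, the condition "not an even polynomial" is replaced by (P). For activations that are Hölder at the origin, this is the exact condition on compact subsets of Hilbert space. For power sums it is also the exact condition over all Euclidean spaces, for interpolation, and for functionals sampled in the frequency domain.

Two questions remain open. Our counterexamples for activations other than power sums are infinite-dimensional, and we do not know whether the activation of Example 4 fails on a compact subset of some $\mathbf R^n$. Also, Theorem 3 shows that without regularity at the origin the exact condition is weaker than (P), and we have not determined it.

## Appendix

**Proof of identity (10).** The case $l=0$ is trivial. Let $l\geq1$, and write $\hat f(\xi)=\int f(x)e^{-2\pi i\xi x}dx$. Since $\kappa$ is a quadratic irrational,

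$$|\hat\gamma_1(n)|=\frac{|\sin\pi\kappa n|}{\pi|n|}\ge\frac c{n^2}\quad(n\in\mathbf Z,\ n\ne0),\qquad\hat\gamma_1(0)=\kappa.$$

Choose a real $\rho\in C_c^\infty(\mathbf R)$ with $\sum_n\rho(\cdot-n)=1$, and put

$$Y_0=\rho\cdot\sum_{n\in\mathbf Z}\frac{e^{2\pi inx}}{\hat\gamma_1(n)}.$$

This is a compactly supported real distribution. Since $\hat\rho(n)=\delta_{n0}$, we have $\hat Y_0(n)=1/\hat\gamma_1(n)$ for all integers $n$.

Thus the Fourier transform of $Z=\delta_0-Y_0*\gamma_1$ vanishes on $\mathbf Z$. By Poisson summation, $\sum_{n\in\mathbf Z}Z(\cdot-n)=0$. It follows that

$$X_0=\sum_{n\ge0}Z'(\cdot-n)$$

has compact support. As $\beta_1'=\delta_0-\delta_1$, the convolution $X_0*\beta_1$ telescopes to $Z$. Therefore

$$X_0*\beta_1+Y_0*\gamma_1=\delta_0.$$

Take the $2l$-th convolution power of this identity. Every term of the binomial expansion contains $\beta_1^{*l}$ or $\gamma_1^{*l}$ as a factor, and collecting terms gives (10). $\square$
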